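# Limits of adaptive sampling for learning spectral properties of networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A walk on an unknown network observes one row of the Laplacian per step. We determine, up to a factor $O(\log^2 n)$, how many steps it needs in the worst case to learn the Fiedler vector and the Fiedler value $\lambda$. The graph is simple, its $n$ nodes are known, and the walk may use memory. We assume that $\lambda$ is known within a factor of two and lies between $C\log n$ and $cn$, and that the parameters $\gamma,\delta,\varepsilon$ are below a small constant. Learning the vector to angle $\delta$, under a relative spectral gap $\gamma$, takes about $n/(\lambda\gamma^2\delta^2)$ steps. Learning the value to relative error $\varepsilon$ takes about $n/(\lambda\varepsilon^2)$ steps. If $\lambda$ is at most half the minimum degree, this drops to $n/(\lambda\varepsilon)$, with no gap assumption. All three rates are capped at $n$. The lower bounds hold for every adaptive sampling rule, while the upper bounds use only uniformly sampled rows.

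## I. Introduction

The Fiedler value measures the connectivity of a network, and the Fiedler vector locates its bottleneck [Fie73]. Abdullah, Hayel, Reiffers-Masson and Chonavel [AHRC23], following [RCH21], estimate this vector by stochastic approximation along a walk that observes the neighbors of its current node. They report faster convergence when the current estimate steers the walk, and they leave open how the convergence time depends on the exploration scheme and on the network. We ask how short this time can be when both the exploration scheme and the estimator are arbitrary. Depth-first search reads the whole graph in $2n$ steps, so the question is how much of the network can be left unvisited.

The closest results concern symmetric matrices with bounded entries. A principal submatrix of order $\tilde O(\eta^{-2})$ gives all eigenvalues within $\eta n$ [BDD+24], [SW25]. Outlying eigenvectors with residual $\eta n$ can be found from $\tilde O(\eta^{-2})$ columns, and adaptivity does not improve the exponent [BMR26]; see also [MW26]. For the top of the spectrum of a positive semidefinite matrix with bounded entries, $\tilde O(\eta^{-1})$ columns suffice [SW25], [BMR26]. A Laplacian has an unbounded diagonal and an adjacency matrix is indefinite. Even on regular graphs, these results call for about $(n/\lambda\varepsilon)^2$ rows for the Fiedler value and $(n/\lambda\gamma\delta)^2$ rows for the vector. Observation of whole neighborhoods has also been studied for stochastic block models [YLP14] and for counting edges and triangles [TT22].

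**Contributions:** We prove nearly matching upper and lower bounds, without regularity or random graph assumptions. They show that the best worst-case exponent of $\varepsilon$ changes from two to one when $\lambda$ is separated from the minimum degree. Section II gives the model and the precise statement. Section III shows that the recursion of [AHRC23] can need $\Omega(n)$ steps where $O(\log^2 n)$ suffice, and analyzes a different recursion. Section IV explains how a walk collects a uniform sample and constructs the faster estimator of $\lambda$. Section V proves the lower bounds, and Section VI concludes.

## II. Model

Let $G$ be a connected simple graph on $V=\{1,\dots,n\}$, with adjacency matrix $[a_{ij}]$, degrees $d_i$, minimum degree $d$ and Laplacian $L$. The eigenvalues of $L$ are $0<\lambda\le\lambda_3\le\dots\le\lambda_n$, and $v$ is a unit eigenvector for $\lambda$. We write $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $\ell=\log n$. Matrix norms are operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n\ge C$ throughout.

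We use the standard inequalities $\lambda_n\le n$, $\lambda\le d+1$ and $x^TLx\le 2\sum_i d_ix_i^2$. The number of edges leaving a set $U$ satisfies

$$e(U,V\setminus U)\ge \lambda|U|(n-|U|)/n. \tag{1}$$

We also use the following consequence of the matrix Bernstein inequality [Tro12, Theorem 1.6]. Let $Z_k$ be independent centered matrices with at most $n^2$ rows and columns. Suppose that $\|Z_k\|\le R$, and that $\sum\mathbb E Z_kZ_k^T$ and $\sum\mathbb E Z_k^TZ_k$ have norm at most $\sigma^2$. Then, with probability at least $1-n^{-4}$,

$$\Big\|\sum_k Z_k\Big\|\le C(\sigma\sqrt\ell+R\ell). \tag{2}$$

### A. Observations

A *walk algorithm* knows $V$ and starts at an arbitrary node. At each step it observes the neighbors of its current node and moves to one of them. A *query algorithm* may instead jump to any node. Both may use randomness and the entire history. Query algorithms therefore include all the exploration schemes of [AHRC23].

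The algorithm is given a number $\Lambda$ with $\Lambda\le\lambda\le2\Lambda$, and the parameters of one of the following problems.

1. **(P1)** Given that $\lambda_3\ge(1+\gamma)\lambda$, find a unit vector $x$ with $\sin\angle(x,v)\le\delta$.
2. **(P2)** Find $\hat\lambda$ with $|\hat\lambda-\lambda|\le\varepsilon\lambda$.
3. **(P3)** Solve (P2), given that $\lambda\le(1-\theta)d$.

It must succeed with probability at least $3/4$ on every graph satisfying the assumptions.

### B. Main result

**Theorem 1.** *For $\gamma,\delta,\varepsilon\in(0,1]$ and $\theta\in(0,1)$, each problem is solved by a walk algorithm in at most $C\min\{n,N_+\}$ steps, with $N_+$ as in Table I.*

*If $C\log n\le\Lambda\le cn$, $\gamma,\delta,\varepsilon\le c$ and $\theta\le1/2$, every query algorithm for the problem needs at least $c\min\{n/\log n,N_-\}$ queries.*

**TABLE I.** Number of observed rows

| Problem | $N_-$ | $N_+$ |
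|---|---|---|
| (P1) | $\dfrac{n}{\Lambda\gamma^2\delta^2}$ | $\dfrac{n}{\Lambda\gamma^2}\Big(\dfrac1{\delta^2}+\log^2n\Big)$ |
| (P2) | $\dfrac{n}{\Lambda\varepsilon^2}$ | $\dfrac{n\log^2n}{\Lambda\varepsilon^2}$ |
| (P3) | $\dfrac{n}{\Lambda\varepsilon}$ | $\dfrac{n\log n}{\theta^2\Lambda\varepsilon}$ |

Our estimators use rows drawn uniformly before the walk starts. In the range of the lower bounds, and for fixed $\theta$, choosing rows adaptively thus gains at most a factor $O(\log^2n)$ in the worst case.

## III. Stochastic approximation by broadcast

### A. A limit of the row update

The scheme of [AHRC23] replaces $L$ by the matrix that retains only the row of the visited node $Y_k$. In the coordinates of $\mathbb R^n$, its iterates satisfy

$$x_{k+1}\in\operatorname{span}\{x_k,\Pi e_{Y_k}\}. \tag{3}$$

**Proposition 1.** *Let $10$ divide $n$. Join two cliques of size $n/2$ by an $(n/10)$-regular bipartite graph, and label the nodes uniformly at random, independently of $x_0$. With probability $1-o(1)$, every nonzero sequence satisfying (3) has $\sin\angle(x_k,v)\ge1/2$ for all $k\le n/10$, whatever nodes are visited.*

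*Proof:* Here $\lambda=n/5$, $\lambda_3\ge n/2$, and $v=\pm n^{-1/2}$ on the two cliques. Outside the visited nodes, any multiple of $x_k$ agrees with some $ax_0+b\mathbf 1$. There are at most $2n+2$ sets of the form $\{i:a(x_0)_i+b>0\}$. By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ each differs from $\{i:v_i>0\}$ at $0.4n$ nodes or more. At least $0.3n$ of these nodes are unvisited. Every multiple of $x_k$ is therefore at squared distance at least $0.3$ from $v$. ∎

On these graphs, Theorem 1 gives any fixed accuracy in $O(\log^2 n)$ steps.

### B. The broadcast update

The row of node $j$ allows us to update all its neighbors. Define $(B_jx)_i=a_{ij}(x_i-x_j)$. Then

$$\sum_jB_j=L,\qquad \sum_j\|B_jx\|^2=2x^TLx. \tag{4}$$

Let $Y_0,Y_1,\dots$ be independent uniform nodes and let $g$ be an independent standard Gaussian vector. We use

$$x_0=\Pi g,\qquad x_{t+1}=\Pi(x_t-\beta_tB_{Y_t}x_t). \tag{5}$$

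This is broadcast gossip [AYSS09] with centering. Pairwise gossip was used to compute eigenvectors in [MMM18], and our second-moment argument is in the spirit of the analysis of Oja's algorithm in [JJK+16]. By (4), the noise is controlled by $x^TLx$, however large the degrees are.

**Step size:** Fix $\gamma\in(0,1]$ and a large constant $C_0$. Set

$$M=\frac{n}{\Lambda\gamma^2},\quad t_0=\lceil C_0M\ell\rceil,\quad T=\lceil4t_0\ell\rceil,\quad u_t=t_0+(t-T)_+,\quad \beta_t=\frac{4\gamma M}{u_t}.$$

**Theorem 2.** *Let $\Lambda\le\lambda\le2\Lambda$. Each of the following holds with probability at least $0.9$.*

*(a) The estimate $\hat\lambda=-\frac{n}{\beta_0T}\log\|x_T\|$ satisfies $|\hat\lambda-\lambda|\le\gamma\lambda$.*

*(b) If $\lambda_3\ge(1+\gamma)\lambda$ and $k\ge CM(\delta^{-2}+\ell^2)$ is fixed, then $\sin\angle(x_k,v)\le\delta$.*

*Proof:* Put $\alpha_t=\beta_t/n$, $h_t=\alpha_t\lambda$ and $\kappa=10^{-5}$. Then $h_t\le\beta_t$ and $4/u_t\le\gamma h_t\le8/u_t$, so $3\beta_th_t\le96M/u_t^2$. Since $\sum_tu_t^{-2}\le7\ell/t_0$, a large $C_0$ ensures

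$$\beta_t\le\kappa\gamma,\qquad \sum_t3\beta_th_t\le\kappa.$$

The matrices $I-\beta_tB_j$ are invertible and fix $\mathbf 1$, so $x_t\ne0$ almost surely. Write

$$y_t=\frac{x_t}{\prod_{s<t}(1-h_s)}=\xi_tv+b_t,\qquad b_t\perp v,\qquad \mathcal E_t=b_t^T(L-\lambda I)b_t\ge0.$$

Let $\mathbb E_t$ denote expectation given $g,Y_0,\dots,Y_{t-1}$.

**(Step 1) Second moments.** By (4), $y_{t+1}=(1-h_t)^{-1}(I-\alpha_tL)y_t+\zeta_t$, where

$$\mathbb E_t\zeta_t=0,\qquad \mathbb E_t\|\zeta_t\|^2\le3\beta_t(h_t\|y_t\|^2+\alpha_t\mathcal E_t). \tag{6}$$

On $\mathbf 1^\perp$ we have $0\preceq I-\alpha_tL\preceq(1-h_t)I$. Hence $\|(I-\alpha_tL)b_t\|^2\le(1-h_t)^2(\|b_t\|^2-\alpha_t\mathcal E_t)$. It follows that $\xi_t$ is a martingale and that

$$\mathbb E_t\|b_{t+1}\|^2\le\|b_t\|^2-\tfrac12\alpha_t\mathcal E_t+3\beta_th_t\|y_t\|^2, \tag{7}$$

$$\mathbb E_t\|y_{t+1}\|^2\le\|y_t\|^2-\tfrac12\alpha_t\mathcal E_t+3\beta_th_t\|y_t\|^2. \tag{8}$$

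Suppose the recursion is started at any time $r$ from a fixed unit vector $y_r\perp\mathbf 1$. Then (8) gives $\mathbb E\|y_t\|^2\le e^\kappa$, and summing (8) gives $\sum_t\alpha_t\mathbb E\mathcal E_t\le3$. With (6), for all $t\ge r$,

$$\mathbb E\|y_t\|^2\le2,\qquad \mathbb E(\xi_t-\xi_r)^2\le11\kappa. \tag{9}$$

**(Step 2) The growth rate.** We have $y_T=Xg$ for a matrix $X$ independent of $g$. Applying (9) from $y_0=v$ shows that $\|X^Tv\|\ge v^TXv\ge1/2$ with probability at least $1-44\kappa$. Given such an $X$, the variable $\xi_T$ is Gaussian with variance at least $1/4$, so $|\xi_T|<1/100$ has probability below $0.02$. Also $\mathbb E\|y_T\|^2\le2n$. Therefore

$$\mathbb P(1/100\le\|y_T\|\le n)\ge0.95. \tag{10}$$

Now

$$\hat\lambda=-\frac{\log(1-h_0)}{\alpha_0}-\frac{\log\|y_T\|}{\alpha_0T}.$$

The first term lies in $[\lambda,(1+h_0)\lambda]$, and $\alpha_0T\ge16\ell/(\gamma\Lambda)$. This proves (a).

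**(Step 3) Reaching a constant angle.** Assume the gap condition, so that $\mathcal E_t\ge\gamma\lambda\|b_t\|^2$. Let $t_*$ be the first time at which $|\xi_t|\ge\|b_t\|$. For $t<\min\{t_*,T\}$, the right side of (8) is at most

$$(1-\gamma h_t/4+3\beta_th_t)\|y_t\|^2\le(1-1/(2t_0))\|y_t\|^2.$$

Thus $\mathbb E[\|y_T\|^21_{t_*>T}]\le ne^{-T/(2t_0)}\le1/n$. With (10), this gives $\mathbb P(t_*>T)\le0.06$.

**(Step 4) Convergence.** Condition on the history up to $t_*\le T$, and rescale so that $\|y_{t_*}\|=1$. By (9), $|\xi_k|\ge1/2$ with probability at least $0.99$. By (7) and (9), $q_t=\mathbb E\|b_t\|^2$ satisfies $q_T\le2$ and

$$q_{t+1}\le(1-2/u_t)q_t+192M/u_t^2\qquad(t\ge T).$$

Induction gives $q_k\le2t_0^2/u_k^2+192M/u_k$. Since $\ell/\delta\le\ell^2+\delta^{-2}$, this is at most $\delta^2/400$ for the stated $k$. Hence $\|b_k\|\le\delta/2$ with probability at least $0.99$, which proves (b). ∎

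## IV. Sampling methods

### A. Collecting a sample by a walk

A walk must reach the sampled nodes without knowing the edges in advance. The next lemma shows that this has only an additive cost. Its proof finds a connected dominating set inside a random set of density $O(\ell/\Lambda)$. For comparison, vertex connectivity $k$ alone gives a density threshold of order $k^{-1/2}$, up to logarithms [CGK14].

**Lemma 1.** *Let $\lambda\ge\Lambda$ and $R\subset V$. There is a walk algorithm of expected length at most $2|R|+24n\ell/\Lambda$ that visits all of $R$ with probability at least $1-1/n$.*

*Proof:* Give the nodes independent Poisson clocks of rate one. Let $S$ be the set of nodes whose clock rings by time $t_1=12\ell/\Lambda$, so that $\mathbb E|S|\le nt_1$. From its starting node $o$, the walk performs depth-first search in the subgraph induced by $S\cup R\cup\{o\}$. This takes at most $2(|S|+|R|)$ steps.

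For the analysis, let $U_0$ consist of $o$ and its neighbors. Whenever the clock of a node of $U_t$ rings, add its neighbors to $U_t$. If $U_{t_1}=V$, the component of $o$ in $G[S\cup\{o\}]$ dominates $V$, so the search visits $R$.

Fix $U\supset U_0$ of size $u$. Then $u\ge d+1\ge\lambda$. Let $\varphi=1-u/n$, let $f_j$ count the neighbors of $j$ outside $U$, and let $J=\{j\in U:f_j>u\}$. We claim that

$$\sum_{j\in U}\min\{1,f_j/u\}\ge\lambda\varphi/2. \tag{11}$$

This is clear if $|J|\ge u/2$. Otherwise, (1) applied to $U'=U\setminus J$ gives

$$\lambda\varphi|U'|\le\sum_{j\in U'}f_j+|U'||J|.$$

Dividing by $|U'|\ge u/2$ proves (11).

Let $\Phi(U)=n/|U|-1$. By (11), its drift at $U$ is

$$-\frac nu\sum_{j\in U}\frac{f_j}{u+f_j}\le-\frac\lambda4\Phi(U).$$

Since $\Phi(U_0)\le n$, and $\Phi(U)\ge1/n$ for $U\ne V$, we obtain $\mathbb P(U_{t_1}\ne V)\le n^2e^{-\lambda t_1/4}\le1/n$. ∎

### B. Weighting both ends of an edge

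A *$p$-sample* contains each node independently with probability $p$. Take two independent $p$-samples $S',S''$, put $z_i=1-1_{i\in S'}/p$ and $z'_j=1-1_{j\in S''}/p$, and define

$$\hat L=\frac12\sum_{i,j}a_{ij}(1-z_iz'_j)(e_i-e_j)(e_i-e_j)^T.$$

The coefficient $1-z_iz_j'$ vanishes unless $i\in S'$ or $j\in S''$, so $\hat L$ can be computed from the sampled rows. The error of the Hansen–Hurwitz weights used in [AHRC23] is linear in the sampling fluctuations. Here it is a product of two fluctuations. The same principle underlies blending interpolation [Gor71] and doubly robust estimation [RRZ94].

**Lemma 2.** *Let $pd\ge\ell$ and fix $X\in\mathbb R^{n\times r}$ with $r\le n$. Suppose that every $x=Xy$ with $\|y\|\le1$ satisfies*

$$\|x\|^2\le1,\qquad \max_id_ix_i^2\le1,\qquad x^TLx\le d.$$

*Then $\|X^T(\hat L-L)X\|\le C_1\ell/p$ with probability at least $1-2n^{-3}$, where $C_1$ is an absolute constant.*

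*Proof:* We apply (2) in each family of variables in turn, as is usual for matrix chaos [BLNH25]. Put

$$H_{ij}=H_{ji}=a_{ij}X^T(e_i-e_j)(e_i-e_j)^TX\succeq0.$$

The hypotheses and $(x_i-x_j)^2\le2x_i^2+2x_j^2$ give

$$\|H_{ij}\|\le4/d,\qquad \sum_jH_{ij}\preceq4I,\qquad \sum_{i,j}H_{ij}\preceq2dI.$$

Hence $\sum_jH_{ij}^2\preceq(16/d)I$ and $\sum_{i,j}H_{ij}^2\preceq8I$. The block matrix $H=[H_{ij}]$ has norm at most $4$, because

$$\Big|\sum_{i,j}f_i^TH_{ij}g_j\Big|^2\le\Big(\sum_{i,j}f_i^TH_{ij}f_i\Big)\Big(\sum_{i,j}g_j^TH_{ij}g_j\Big)\le16\|f\|^2\|g\|^2.$$

The variables $z_i,z'_j$ are centered, with absolute value and variance at most $1/p$. Let $W_i=\sum_jz'_jH_{ij}$. Applying (2) with $\sigma^2=16/(pd)$ and $R=4/(pd)$ gives $\|W_i\|\le C$ for each $i$.

Stack the $W_i$ vertically into $W=\sum_jz'_jH_{\cdot j}$, where $H_{\cdot j}$ is the $j$th block column of $H$. We have

$$\sum_jH_{\cdot j}H_{\cdot j}^T=HH^T\preceq16I,\qquad \sum_jH_{\cdot j}^TH_{\cdot j}\preceq8I,\qquad \|H_{\cdot j}\|\le4/\sqrt d.$$

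So (2) and $pd\ge\ell$ give $\|\sum_iW_i^2\|=\|W\|^2\le C\ell/p$.

Finally, $X^T(L-\hat L)X=\frac12\sum_iz_iW_i$. Condition on $z'$ and apply (2) with $\sigma^2=C\ell/p^2$ and $R=C/p$. This gives the bound, and (2) has been used $n+2$ times. ∎

### C. The Fiedler value below the minimum degree

We use a third independent $p$-sample $S$ to build test vectors to which Lemma 2 applies. Put $w_j=1_{j\in S}/p$ and $\hat d_i=\sum_ja_{ij}w_j$. Call an integer $\nu\in[0,n]$ *admissible* if $\hat d_i-\nu\ge\theta\hat d_i/3>0$ for all $i$. For $y\in\mathbb R^S$, define

$$(T_\nu y)_i=\frac{\sum_{j\in S}a_{ij}w_jy_j}{\hat d_i-\nu},\qquad N_\nu(y)=\|T_\nu y\|^2+\frac{18}{\theta^2}\sum_{j\in S}w_jy_j^2.$$

This extension formula, and the importance of staying below the minimum degree, appear in the consistency theory of spectral clustering [LBB08]. With $\tau=C_1\ell/p$, our estimator is

$$\hat\lambda=\inf\Big\{\frac{x^T\hat Lx+\tau N_\nu(y)}{\|\Pi x\|^2}:\ \nu\text{ admissible},\ x=T_\nu y,\ \Pi x\ne0\Big\}. \tag{12}$$

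For each $\nu$ this is a generalized eigenvalue problem involving only sampled rows.

**Theorem 3.** *If $\lambda\le(1-\theta)d$ and $C\ell/(\theta^2d)\le p\le1$, then with probability at least $0.9$,*

$$|\hat\lambda-\lambda|\le\frac{C\log n}{\theta^2p}.$$

*Proof:* We may assume $\tau\le d$. By the Chernoff bound, with probability at least $0.99$ we have $|\hat d_i-d_i|\le\theta d_i/2$ for all $i$. We work on this event.

**(Step 1) No test vector gives too small a value.** For admissible $\nu$ and $x=T_\nu y$, the Cauchy–Schwarz inequality gives

$$d_ix_i^2\le\frac{9d_i}{\theta^2\hat d_i}\sum_jw_jy_j^2\le N_\nu(y).$$

Let $F$ be the positive definite matrix of the form $y\mapsto N_\nu(y)+x^TLx/d$. Given $S$, Lemma 2 applies to $X=T_\nu F^{-1/2}$. With probability $1-O(n^{-2})$, for all admissible $\nu$ and all $y$,

$$|x^T(\hat L-L)x|\le\tau N_\nu(y)+(\tau/d)\,x^TLx. \tag{13}$$

Since $x^TLx\ge\lambda\|\Pi x\|^2$, it follows that $\hat\lambda\ge(1-\tau/d)\lambda\ge\lambda-\tau$.

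**(Step 2) One test vector is close to $v$.** Take $\nu=\lfloor\lambda\rfloor$. It is admissible, because $\hat d_i-\nu\ge\theta d_i/2\ge\theta\hat d_i/3$. Let $y=v|_S$ and write $x=T_\nu y=v+r$. From $Lv=\lambda v$,

$$(\hat d_i-\nu)r_i=\sum_ja_{ij}(w_j-1)(v_j-v_i)+(\nu-\lambda)v_i.$$

The vector on the right has unconditional expected squared norm at most $2\lambda/p+1\le3d/p$. Also $\mathbb E\sum_jw_jv_j^2=1$. By Markov's inequality, outside an event of probability $0.02$,

$$\sum_id_ir_i^2\le\frac{C}{\theta^2p},\qquad \sum_jw_jv_j^2\le100.$$

Consequently $\|r\|\le1/2$, $\|\Pi x\|\ge1/2$ and $N_\nu(y)\le C/\theta^2$. Since $(L-\lambda\Pi)v=0$,

$$x^TLx-\lambda\|\Pi x\|^2=r^T(L-\lambda\Pi)r\le2\sum_id_ir_i^2.$$

Substituting in (12) and using (13),

$$\hat\lambda\le\Big(1+\frac\tau d\Big)\Big(\lambda+\frac{C}{\theta^2p}\Big)+\frac{C\tau}{\theta^2}\le\lambda+\frac{C\tau}{\theta^2}.\qquad∎$$

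*Proof of the upper bounds in Theorem 1:* If $N_+\ge cn$, use depth-first search on $G$. Otherwise use Theorem 2(b) for (P1), Theorem 2(a) with $\gamma=\varepsilon$ for (P2), and Theorem 3 with $p=C\ell/(\theta^2\Lambda\varepsilon)$ for (P3). Draw the required nodes in advance and collect their rows by Lemma 1. The expected length is at most $CN_+$, and we abort at ten times this bound. The success probability is at least $0.8-1/n$. ∎

## V. Lower bounds

Increasing $\gamma$, $\delta$ or $\varepsilon$ only makes a problem easier. Since $\Lambda\ge C\ell$, we can increase them within $(0,c]$ until

$$\gamma^2\delta^2\Lambda\ge C_2\ell\ \text{ in (P1)},\qquad \varepsilon^2\Lambda\ge C_2\ell\ \text{ in (P2)},\qquad \varepsilon\Lambda\ge C_2\ell\ \text{ in (P3)}, \tag{14}$$

where $C_2$ is a large constant. If an increase is needed, we stop at equality, and then $N_-=n/(C_2\ell)$. So it suffices to assume (14) and show that a successful algorithm making at most $k$ queries has $k\ge cN_-$.

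### A. Changing the edges at one or two nodes

Put $D=3\Lambda/2$ and $\rho=D/n\le1/4$. If edges are independent with probabilities in $[\rho/2,2\rho]$, then (2), with $R=2$ and $\sigma^2=4D$, gives

$$\|L-\mathbb EL\|\le C\sqrt{D\ell} \tag{15}$$

with probability at least $0.99$.

**Lemma 3.** *Let $P,P'$ be two such laws. Suppose their edge probabilities differ by at most $\eta\rho$, and agree on pairs disjoint from a set $J$ with $|J|\le2$. For every event $E$ determined by the output,*

$$P(E)-P'(E)\le P(\text{a node of }J\text{ is queried})+2\eta\sqrt{k\rho}.$$

*Proof:* Stop the algorithm just before it queries $J$. Each earlier query exposes at most two pairs whose laws differ. Each such pair has Kullback–Leibler divergence at most $(\eta\rho)^2/(\rho/4)=4\eta^2\rho$. By the chain rule and Pinsker's inequality, the stopped histories are within $2\eta\sqrt{k\rho}$ in total variation. Apply this to the event that the algorithm is not stopped and $E$ occurs. ∎

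*Proof of the lower bound for (P2):* Under $P$, all edges have probability $\rho$. Some node $i$ is queried with $P$-probability at most $k/n$. Under $P'$, the edges at $i$ have probability $(1-8\varepsilon)\rho$ instead.

The second eigenvalue of $\mathbb EL$ is $D$ under $P$ and $(1-8\varepsilon)D$ under $P'$. By (14) and (15), with probability at least $0.99$ the value $\lambda$ is within $\varepsilon D$ of these numbers, and so lies in $[\Lambda,2\Lambda]$. The event $\hat\lambda>(1-4\varepsilon)D$ therefore has probability at least $0.74$ under $P$ and at most $0.26$ under $P'$. Lemma 3 gives $0.48\le k/n+16\varepsilon\sqrt{k\rho}$. Hence $k\ge cn/(\Lambda\varepsilon^2)$. ∎

### B. The Fiedler vector

*Proof of the lower bound for (P1):* We use Assouad's method [Tsy09]. Let $n'=4\lfloor n/4\rfloor$ and $\eta=50\delta$. For $s\in\{\pm1\}^{n'/2}$, define

$$u_{2r-1}=(-1)^r+\eta s_r,\qquad u_{2r}=(-1)^r-\eta s_r,$$

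and $u_i=0$ for $i>n'$. Then $u\perp\mathbf 1$ and $\|u\|^2=n'(1+\eta^2)$. Under $P_s$, edges are independent with probabilities $\rho(1+4\gamma u_iu_j)$. Thus

$$\mathbb EL=D\Pi-4\gamma\rho\,uu^T,\qquad 3\gamma D\le4\gamma\rho\|u\|^2\le8\gamma D.$$

By (14) and (15), $\|L-\mathbb EL\|\le\gamma\delta D$ with probability at least $0.99$. On this event, Weyl's inequality gives $(1-9\gamma)D\le\lambda\le(1-2\gamma)D$ and $\lambda_3\ge(1-\gamma)D$, so the assumptions of (P1) hold. Project the identity $(\mathbb EL-\lambda I)v=(\mathbb EL-L)v$ onto $\{\mathbf 1,u\}^\perp$. This gives $(D-\lambda)\sin\angle(v,u)\le\gamma\delta D$, so $\sin\angle(v,u)\le\delta$.

Let $u^0$ be the vector obtained by setting $\eta=0$. Choose the sign of the output $x$ so that $x^Tu^0\ge0$. A successful output then satisfies $\|x-u/\|u\|\|\le3\delta$. Decode $\hat s_r=\operatorname{sign}(x_{2r-1}-x_{2r})$, breaking ties arbitrarily. Each wrong sign contributes at least $2\eta^2/\|u\|^2\ge\eta^2/n'$ to the squared distance. On success, the fraction of wrong signs is thus at most $18\delta^2/\eta^2<0.01$. The expected fraction of wrong signs is at most $0.27$.

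Flipping $s_r$ changes only the edge probabilities at $J=\{2r-1,2r\}$, each by at most $16\gamma\eta\rho$. Apply Lemma 3 to the event $\hat s_r=s_r$, and average over $s$ and $r$:

$$1-2(0.27)\le2k/n'+32\gamma\eta\sqrt{k\rho}.$$

Hence $k\ge cn/(\Lambda\gamma^2\delta^2)$. ∎

### C. The Fiedler value below the minimum degree

The example for (P2) hides one node of low degree, which the assumption of (P3) makes irrelevant. We instead hide a small change in the density of one cut. Random node effects prevent a single row from revealing this change.

*Proof of the lower bound for (P3):*

**(Step 1) The graph.** Let $m=\lceil6\Lambda\rceil$ and $K=\lfloor n/(4m)\rfloor\ge cn/\Lambda$. Let $Z_1,\dots,Z_K$ be bipartite graphs with $m$ nodes on each side, and take two disjoint copies of each. Make each of the $2K$ left sides a clique. Put all other nodes of $V$ in one clique $H$, of size $h=n-2Km\ge2m$. The minimum degree is at least $m-1$.

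The matrix $L+\mathbf 1_H\mathbf 1_H^T$ is block diagonal. Nodes outside the copies give scalar blocks $h$. Each $Z=Z_r$ gives two copies of

$$\mathcal M(Z)=L_Z+\operatorname{diag}(mI-\mathbf 1\mathbf 1^T,\ hI).$$

Let $\mu(Z)$ be the smallest eigenvalue of $\mathcal M(Z)$. Testing with the indicator of the left side gives $\mu(Z)\le m$. The smallest eigenvalue of $L+\mathbf 1_H\mathbf 1_H^T$ is therefore repeated, and rank-one interlacing gives

$$\lambda=\min_r\mu(Z_r). \tag{16}$$

Let $t$ be the average degree of $Z$, suppose $t\le m/3$, and put $\Delta=\sum_i(\deg_Z(i)-m/4)^2$. In an orthonormal basis, the compression of $\mathcal M(Z)$ to vectors constant on each side is $\begin{pmatrix}t&-t\\-t&t+h\end{pmatrix}$. Its smallest eigenvalue is

$$f(t)=t+h/2-\sqrt{t^2+h^2/4}.$$

On $[0,m/3]$ we have $5t/6\le f(t)\le t$ and $2/3\le f'\le1$.

The compression to the orthogonal complement is at least $mI$. The off-diagonal block has squared norm at most $2\Delta/m$. Indeed, $L_Z$ maps a unit vector $(\alpha\mathbf 1,\beta\mathbf 1)$ to $\alpha-\beta$ times the vector of degrees, negated on the right side, and $(\alpha-\beta)^2\le2/m$. Completing the square and using $m-f(t)\ge2m/3$ gives

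$$f(t)-3\Delta/m^2\le\mu(Z)\le f(t). \tag{17}$$

**(Step 2) Two laws with different Fiedler values.** Fix a small absolute constant $a$. By (14) and the choice of $c$, we may assume $\varepsilon\le a$ and $\ell\le a\varepsilon m$. Let $\eta^2=a\varepsilon$ and $\psi(x)=1/(1+3e^{-x})$, so that $\psi(0)=1/4$ and $\psi'(0)=3/16$.

For $\omega\in\{0,16\varepsilon\}$, define a law $Q_\omega$ for $Z$. Draw independent $s_i\sim N(0,\eta^2)$ at its $2m$ nodes. Then join nodes $i,j$ on opposite sides independently with probability $\psi(s_i+s_j-\omega)$.

Gaussian tail bounds and Hoeffding's inequality show that the following hold with probability $1-O(n^{-3})$:

- $\sum_is_i^2\le Cm\eta^2$, and the mean of the $s_i$ on each side is $O(\eta\sqrt{\ell/m})=O(a\varepsilon)$.
- Every degree is within $C\sqrt{m\ell}$ of its mean given $s$.
- The number of edges is within $Cm\sqrt\ell$ of its mean given $s$.

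Since $\psi'$ and $\psi''$ are bounded, Taylor's formula gives

$$t=m/4-3m\omega/16+O(a\varepsilon m),\qquad \Delta\le C\big(m^3(\eta^2+\omega^2)+m^2\ell\big)\le Ca\varepsilon m^3.$$

For small $a$, (17) then yields

$$|\mu(Z)-f(m/4-3m\omega/16)|\le\varepsilon m/4.$$

Under $P$, draw all $Z_r$ independently from $Q_0$. Under $P_r$, use $Q_{16\varepsilon}$ for $Z_r$ instead. By (16), with probability at least $0.99$,

$$\lambda\ge f(m/4)-\varepsilon m/4\ \text{ under }P,\qquad \lambda\le f(m/4)-7\varepsilon m/4\ \text{ under }P_r.$$

On the same events $\lambda=f(m/4)+O(\varepsilon m)$, so $\Lambda\le\lambda\le2\Lambda\le d/2$. The permitted error is at most $\varepsilon m/3$. The event $E=\{\hat\lambda>f(m/4)-\varepsilon m\}$ therefore satisfies

$$P(E)-P_r(E)\ge0.48. \tag{18}$$

**(Step 3) The information in $q$ adaptive queries.** Fix $r$. Only queries to a copy of $Z_r$ reveal anything about $Z_r$, and we identify the two copies. We enlarge the history as follows: when a node $i$ of $Z_r$ is first queried, we also record

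$$y_i=s_i-\omega.$$

An edge from a queried node $i$ to an unqueried node $j$ has probability $\psi(y_i+s_j)$, an expression free of $\omega$. No pair of unqueried nodes has been exposed. By Bayes' formula, the variables $s_j$ at unqueried nodes are therefore independent given the history. Their conditional densities are

$$e^{-\Psi_j(s)}\ \propto\ e^{-s^2/(2\eta^2)}\prod_i\psi(y_i+s)^{a_{ij}}\big(1-\psi(y_i+s)\big)^{1-a_{ij}},$$

where $i$ runs over the queried nodes on the side opposite to $j$. These densities do not depend on $\omega$. The functions $-\log\psi$ and $-\log(1-\psi)$ both have second derivative $\psi(1-\psi)\le1/4$. After at most $q$ queries, we thus have $\Psi_j''\le\eta^{-2}+q/4$.

Consider the next queried node $j$, however it was chosen. Its record $y_j$ has density $e^{-\Psi_j(y)}$ under $P$ and $e^{-\Psi_j(y+\omega)}$ under $P_r$, where now $\omega=16\varepsilon$. Since $\int\Psi_j'e^{-\Psi_j}=0$, the divergence between these laws is

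$$\int\big(\Psi_j(y+\omega)-\Psi_j(y)\big)e^{-\Psi_j(y)}\,dy\le\frac{\omega^2}{2}\Big(\frac1{\eta^2}+\frac q4\Big).$$

Given $y_j$, the newly exposed edges have the same law under $P$ and $P_r$, so they add no divergence.

Stop the algorithm just before its $(q+1)$th distinct query in $Z_r$. By the chain rule, the divergence between the stopped histories is at most

$$128\big(q\varepsilon/a+q^2\varepsilon^2/4\big).$$

Take $q=\lfloor c_1/\varepsilon\rfloor$, with $c_1$ so small that this is at most $1/50$. We may assume $\varepsilon\le c_1$. By Pinsker's inequality, the total variation distance is at most $0.1$.

**(Step 4) Counting queries.** Choose $r$ so that the expected number of queries in $Z_r$ under $P$ is at most $k/K$. The algorithm is then stopped with $P$-probability at most $k/(Kq)$. As in Lemma 3, (18) implies $0.48\le k/(Kq)+0.1$. Hence $k\ge0.38Kq\ge cn/(\Lambda\varepsilon)$. This completes the proof of Theorem 1. ∎

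## VI. Conclusions and perspectives

In the range of Theorem 1, and up to logarithms, the fraction of the network that must be visited for a fixed accuracy is inversely proportional to its algebraic connectivity. Changing the update of [AHRC23] can save a factor $n/\log^2n$. Once the estimator is well chosen, adaptive selection of rows saves at most logarithmic factors in the worst case. This does not exclude larger gains on particular graphs.

Three questions remain open. We have not closed the logarithmic gaps in Table I. We have not determined the best dependence on $\theta$, which governs the passage from $\varepsilon^{-1}$ to $\varepsilon^{-2}$. Finally, recursion (5) stores only $O(n)$ numbers when uniform nodes are available, but our walk stores the rows it collects. It would be interesting to attain the same rates with a walk using $O(n)$ memory.
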